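# MINIMAX LEARNING UNDER INCREMENTAL SHIFTS IN IMAGE ACQUISITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A classifier intended for a new image-acquisition policy must often be trained on partly labeled records from the old one. For incremental policies, the existing excess-risk guarantee has a slow sampling term and a squared propensity error that accurate regression does not remove. We determine the minimax rate under the same identification conditions. Our learner thins the records, precomputes balancing weights, and averages two classifiers. It satisfies an oracle inequality with leading constant one and a localized sampling term, even for nonconvex, misspecified classes. The guarantee is doubly robust in both assignment and labeling. Estimating conditional risks from $J$ arbitrary metadata features costs at most order $J/n$ in probability, without moment, leverage, or eigenvalue conditions, and the learner does not need to know the nuisance errors. For classes of a given finite size, a lower bound matches every term with no logarithmic gap.

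## 1 INTRODUCTION

A hospital that plans to route more examinations through one of its two scanners will change the relation between images and diagnoses that a deployed classifier encounters. Its archive contains both scanners, but in the wrong proportions, and experts may have labeled only some of the images. Learning for the new policy therefore relies on fitted models of assignment and labeling. We ask how much accuracy is necessarily lost when those models are imperfect.

Anonymous (2027) formulate this problem through an incremental propensity intervention (Kennedy, 2019). Up to constants and optimization error, their Theorem 1 bounds the excess Brier risk of a corrected learner by

$$\mathcal E_\Gamma+r_\pi r_{\rm arm}+M_\Delta r_\pi^2+r_er_\mu. \tag{1}$$

Here $r_\pi,r_e,r_\mu$ are the $L_2$ errors of the propensity, label-observation, and class-probability models. The quantity $r_{\rm arm}$ is the error of the environment-specific risk regressions, and $M_\Delta$ bounds their difference. For $M$ predictors, the uniform deviation $\mathcal E_\Gamma$ is of order $\sqrt{\log M/n}$. A squared propensity error also appears in other analyses of incremental effects (Kennedy, 2019; McClean et al., 2022).

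Fast rates with estimated nuisances are available for convex or well-specified classes (Foster & Syrgkanis, 2023), finite dictionaries (Lan & Syrgkanis, 2023), and parametric covariate shift (Lee & Ma, 2025). These bounds charge the total error of each nuisance estimate. In our setting one nuisance, the conditional risk, changes with the candidate predictor, so it must be estimated over the entire class.

For scalar targets, Gu et al. (2026) and Gu (2026) improve on the product of total errors by separating approximation from estimation. Hu & Simchi-Levi (2026) obtain the resulting minimax rate in the partial linear model. The rate-optimal estimator there is tuned using the error budgets, and the lower bounds take a worst case over general or sparse nuisance classes. For a fixed span of $J$ features, that model has no $J/n$ bias (Donald & Newey, 1994). For treatment effects with $J$ strata, Zeng et al. (2024) prove a lower bound of order $J/(n\log n)$. These results do not determine the excess risk of a learned predictor.

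We make three contributions. First, we construct a learner that, for $M$ predictors, replaces (1) by

$$\frac{\log M}{n}+\min\Big\{r_\pi^2,\ r_\pi a_0+\frac Jn\Big\}+\min(r_e,r_\mu)^2, \tag{2}$$

where $a_0$ is the approximation error of the features. Theorem 1 covers general classes and gives smaller nuisance terms when differences between predictors cannot concentrate on small sets. One learner attains all these bounds without knowing which regime applies. Second, we show that least-squares prediction has bounded operator norm after $O(J)$ evaluation points are set aside on average, for every feature distribution. Third, we prove that every term is necessary, including $J/n$ for a known, correctly specified linear span.

## 2 Counterfactual target and thinning

We adopt the model of Anonymous (2027). A record is $O=(C,A,H,R,R\mathbf Y)$, with metadata $C$, environment $A\in\{0,1\}$, image $H$, and label indicator $R$. The vector $\mathbf Y$ is the one-hot encoding of the class $Y$. Predictors map images to the simplex $\Delta^{K-1}$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L_2$ norm under the historical law $P$.

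Fix $\delta\in(0,\infty)$, and put $W=\max(\delta,\delta^{-1})$ and $\pi_0(c)=P(A=1\mid C=c)$. Define

$$d_\delta(c)=1+(\delta-1)\pi_0(c),\qquad w_\delta=\frac{\delta^A}{d_\delta(C)}\in[W^{-1},W]. \tag{3}$$

The planned policy selects environment 1 with probability $\delta\pi_0(C)/d_\delta(C)$, using fresh randomness. Environment $a$ yields the potential image $H^a$. Let $\mathcal R(f)$ be the mean Brier loss under this policy, and write $L_f=|f(H)-\mathbf Y|^2$.

**Assumption 1** (Consistency). $H=H^A$.

**Assumption 2** (Conditional exchangeability). $(H^a,Y)\perp A\mid C$ for each $a$.

**Assumption 3** (Missing at random). $R\perp Y\mid(A,C,H)$.

**Assumption 4** (Label positivity). $e_0:=P(R=1\mid A,C,H)>0$ almost surely.

Let $\mu_0=\mathbb E(\mathbf Y\mid A,C,H)$. An independent sample supplies models $\widehat\pi\in[0,1]$, $\widehat e\in[\epsilon,1]$, and $\widehat\mu\in\Delta^{K-1}$, where $\epsilon>0$. We condition on that sample throughout and set

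$$r_\pi=\|\widehat\pi-\pi_0\|,\qquad r_e=\|\widehat e-e_0\|,\qquad r_\mu=\|\widehat\mu-\mu_0\|.$$

The augmented label is $\widehat Z=\widehat\mu+R(\mathbf Y-\widehat\mu)/\widehat e$, and the corresponding loss is $\widehat T_f=1+|f(H)|^2-2f(H)^T\widehat Z$. Assumption 3 gives

$$\mathbb E(\widehat Z\mid A,C,H)-\mu_0=\mathbf b:=(1-e_0/\widehat e)(\widehat\mu-\mu_0). \tag{4}$$

We now *accept* each record independently with probability $\delta^A/\max(1,\delta)$, and let $D$ indicate acceptance.

**Proposition 1.** *Let $m_f(C)=\mathbb E(w_\delta L_f\mid C)$. Under Assumptions 1 and 2, $\mathcal R(f)=\mathbb E\,m_f(C)$. Moreover, $s_0(C):=P(D=1\mid C)=d_\delta(C)/\max(1,\delta)$ lies in $[W^{-1},1]$, and every bounded function $F$ of $(C,A,H,R,Y)$ satisfies*

$$\mathbb E(F\mid C,D=1)=\mathbb E(w_\delta F\mid C). \tag{5}$$

Given the metadata, accepted records follow the planned policy exactly. We can therefore regress for $m_f$ without using $\widehat\pi$. Rejection sampling is a familiar remedy for selection bias (Zadrozny, 2004). Its use here exploits Equation (28) of Anonymous (2027), whose remainder has the mixed-bias form of Rotnitzky et al. (2021) in the pair $(\pi_0,m_f)$.

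## 3 Balanced risk learning

Fix a nonempty predictor class $\mathcal F$, measurable features $\psi(C)\in\mathbb R^J$ with linear span $\mathcal V$, and a level $\alpha\in(0,1)$. We have $N=3n$ independent records from $P$, divided into a learning fold $S_\ell=\{1,\dots,n\}$ and a regression fold $S_m=\{n+1,\dots,3n\}$. Write $P_\ell$ and $P_N$ for averages over $S_\ell$ and over all records. For a function $F$ of a record, $F^\ell$ and $F^m$ are its vectors of values on the two folds.

### 3.1 Balanced learning with precomputed weights

**Trimmed regression.** Least squares can extrapolate badly from one fold to another. We identify the affected records sequentially. Put $x_i=\psi(C_i)$ for $i\in S_\ell$ and $y_j=D_j\psi(C_j)$ for $j\in S_m$. Start from $\Sigma_0=4W\sum_{j>2n}y_jy_j^T$. For $i=1,\dots,n$, set

$$\begin{aligned}
E_i&=\{x\in\mathbb R^J:xx^T\preceq\Sigma_{i-1}/(8W)\},\\
\Sigma_i&=\Sigma_{i-1}-\mathbf 1(x_i\in E_i)\,x_ix_i^T+4W\,\mathbf 1(y_{n+i}\in E_i)\,y_{n+i}y_{n+i}^T.
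\end{aligned}\tag{6}$$

Let $\mathcal B=\{i:x_i\notin E_i\}$ and $G=\sum_{j\in S_m}y_jy_j^T$. With $G^+$ denoting the pseudoinverse, define

$$\Lambda_{ij}=\mathbf 1(i\notin\mathcal B)\,x_i^TG^+y_j,\qquad i\in S_\ell,\ j\in S_m. \tag{7}$$

This matrix fits least squares on the accepted regression records and predicts on $S_\ell\setminus\mathcal B$.

**Proposition 2.** *For every distribution of $\psi(C)$, we have $\mathbb E\,\#\mathcal B\le3WJ$ and $\|\Lambda\|_{\rm op}\le2\sqrt W$. Also, $\Lambda\phi^m=\mathbf 1_{\mathcal B^c}\phi^\ell$ for every $\phi\in\mathcal V$, where the product is coordinatewise.*

The proof adapts the barrier method of Batson et al. (2012), whose sequential variants appear in Cohen et al. (2016) and Charikar et al. (2017). It also uses the leverage exchangeability argument of Forster & Warmuth (2002).

**Balanced weights.** Let $\Pi$ be the orthogonal projection onto the span of $\{\mathbf 1_{\mathcal B}\phi^\ell,\mathbf 1_{\mathcal B^c}\phi^\ell:\phi\in\mathcal V\}$. Define

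$$\xi^2=\frac{J+\log(1/\alpha)}n,\qquad
\mathcal K=\big\{x\in\mathbb R^n:D_i\le x_i\le WD_i\ \ \forall i,\ \ |\Pi(x-\mathbf 1)|\le W\sqrt n\,\xi\big\}. \tag{8}$$

The initial weights are $\widehat\gamma_i=D_i/\widehat s(C_i)$, where $\widehat s=\{1+(\delta-1)\widehat\pi\}/\max(1,\delta)$. Let $\gamma$ be the Euclidean projection of $\widehat\gamma$ onto $\mathcal K$, with $\gamma=\widehat\gamma$ if $\mathcal K$ is empty. Approximate balance follows Zubizarreta (2015), and projecting fitted weights onto such constraints follows Gu (2026). Our risk estimate is

$$\widehat{\mathcal J}(f)=\frac1n\sum_{i\in S_\ell}\gamma_i\widehat T_{f,i}+\frac1n\sum_{j\in S_m}\omega_j\widehat T_{f,j},\qquad\omega=\Lambda^T(\mathbf 1-\gamma). \tag{9}$$

As in Anonymous (2027), linearity lets us compute all weights before training.

**Paired training.** Choose $(\widehat f_1,\widehat f_2)\in\mathcal F^2$ to minimize

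$$\widehat{\mathcal J}(f_1)+\widehat{\mathcal J}(f_2)-\frac1{4W}P_\ell|f_1-f_2|^2 \tag{10}$$

within a fixed tolerance $\varepsilon^{\rm opt}$, and return $\widehat f=(\widehat f_1+\widehat f_2)/2$. This belongs to the family of two-function aggregates (Audibert, 2007; Dai et al., 2012; Kanade et al., 2022). Its analysis does not require $\widehat{\mathcal J}$ to be convex, so the $\omega_j$ may be negative.

### 3.2 Uniform excess-risk guarantee

We measure sampling error by a Gaussian version of offset complexity (Liang et al., 2015). For independent $\mathbf g_i\sim N(0,I_K)$ and $\eta\ge0$, let

$$\mathfrak G_n(\eta)=\sup_{f_0\in\mathcal F}\mathbb E\sup_{f\in\mathcal F}\Big\{\frac1n\sum_{i=1}^n\mathbf g_i^T(f-f_0)(H_i)-\eta\|f-f_0\|^2\Big\}. \tag{11}$$

We assume the usual measurability and separability of the suprema.

Let $\theta\in[0,1]$ and $\kappa$ be any numbers such that, for $h$ outside a fixed null set,

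$$|f(h)-g(h)|\le\kappa\|f-g\|^\theta\qquad\text{for all }f,g\in\mathcal F. \tag{12}$$

**Every class satisfies (12) with $\theta=0$ and $\kappa=\sqrt2$.** Classes with a finite-dimensional span allow $\theta=1$, and intermediate exponents arise for kernel classes (Mendelson & Neeman, 2010).

Define $a_\theta^2=\mathbb E\,\widehat a_\theta^{\,2}$, where $\widehat a_\theta\ge0$ is the smallest number satisfying

$$\min_{\phi\in\mathcal V}P_N(m_f-m_g-\phi)^2\le\widehat a_\theta^{\,2}\|f-g\|^{2\theta}\qquad\text{for all }f,g\in\mathcal F. \tag{13}$$

This is an approximation error at the sampled metadata, and it involves no fitted regression. It vanishes if all $m_f\in\mathcal V$, and $a_0\le2\sup_f\inf_{\phi\in\mathcal V}\|m_f-\phi\|_\infty$. Finally, put

$$\begin{aligned}
\mathcal A&=\min\Big[r_\pi^2,\ \big\{r_\pi a_\theta+\kappa\xi\min(r_\pi,\xi)\big\}^{2/(2-\theta)}\Big],\\
\mathcal L&=\min\Big[r_e^2,\ r_\mu^2,\ (\kappa r_er_\mu)^{2/(2-\theta)}\Big].
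\end{aligned}\tag{14}$$

**Theorem 1.** *There are constants $c_1<\infty$ and $\eta_0\in(0,1]$, depending only on $(\delta,\epsilon)$, with the following property. Under Assumptions 1–4, there is an event $\Omega$ with probability at least $1-\alpha$ such that, for every $(\theta,\kappa)$ satisfying (12),*

$$\mathbb E\Big[\mathbf 1_\Omega\Big\{\mathcal R(\widehat f)-\inf_{f\in\mathcal F}\mathcal R(f)\Big\}_+\Big]\le c_1\Big\{\mathfrak G_n(\eta_0)+\frac1n+\mathcal A+\mathcal L\Big\}+\varepsilon^{\rm opt}. \tag{15}$$

*With $\alpha=1/n$, the bound also holds without $\mathbf 1_\Omega$.*

For $0<\eta\le1$, Appendix B.4 shows that

$$\mathfrak G_n(\eta)\le\frac{\log M}{\eta n}\ \ \text{if }\#\mathcal F\le M,\qquad
\mathfrak G_n(\eta)\le\frac{k}{4\eta n}\ \ \text{if }\dim\operatorname{span}\mathcal F\le k. \tag{16}$$

Taking $\theta=0$ and fixed $\alpha$ gives (2). The assignment term never exceeds $r_\pi^2$, and it vanishes for *any* propensity model when $a_0\to0$ and $\xi\to0$. The label term never exceeds $r_er_\mu$.

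The expression $r_\pi a_\theta+\xi\min(r_\pi,\xi)$ has the form of the optimal scalar bias in Hu & Simchi-Levi (2026) when the propensity fit is held fixed. Here it is attained uniformly over $\mathcal F$ and raised to the power $2/(2-\theta)$. The learner uses none of $r_\pi,r_e,r_\mu,a_\theta,\theta,\kappa$.

For convex classes, $\widehat f\in\mathcal F$. In general, a rule confined to a finite class cannot attain $\log M/n$ (Juditsky et al., 2008). When membership is required, the squared propensity term can still be removed.

**Corollary 1.** *If $\widetilde f$ minimizes (9) over $\mathcal F$ within $\varepsilon^{\rm opt}$, then*

$$\mathbb E\Big[\mathbf 1_\Omega\Big\{\mathcal R(\widetilde f)-\inf_{\mathcal F}\mathcal R\Big\}\Big]\le c_1\big\{\mathfrak G_n(0)+r_\pi a_0+\xi\min(r_\pi,\xi)+r_er_\mu\big\}+\varepsilon^{\rm opt}.$$

**Corollary 2.** *Fix $P$ and a class with a finite-dimensional span. Suppose $C\in[0,1]^d$ and every $m_f$ has an $s$-Hölder version. Use piecewise polynomials of degree $\lfloor s\rfloor$ on a regular grid, with $J\asymp\sqrt n$ and $\alpha=1/n$. If*

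$$r_\pi=O\big(n^{-(d-s)/(2d)}\big),\qquad r_er_\mu=O(n^{-1/2}),\qquad\varepsilon^{\rm opt}=O(n^{-1}),$$

*then $\mathbb E\{\mathcal R(\widehat f)-\inf_{\mathcal F}\mathcal R\}_+=O(n^{-1})$. For $s\ge d$, the propensity model may be arbitrary.*

The Lipschitz convex-hull example in Appendix H.5 of Anonymous (2027) has $s=d=1$ and complete labels. Their guarantee is $O_p(n^{-1/2})$ with a consistent propensity estimate. Corollary 2 gives $O(n^{-1})$ even with $\widehat\pi\equiv1/2$.

## 4 Minimax lower bound

We next show that (15) is sharp. As in structure-agnostic estimation (Balakrishnan et al., 2023; Jin & Syrgkanis, 2024), the learner receives fixed nuisance fits and may know bounds on their errors. For budgets $\bar r_\pi,\bar r_e,\bar r_\mu,\bar a\in[0,1]$, let $\bar{\mathcal A}$ and $\bar{\mathcal L}$ denote (14) evaluated at these budgets, with $\kappa=\sqrt2$ and $\xi^2=J/n$.

**Theorem 2.** *Let $\delta\ne1$ and $\epsilon\le1/2$. Fix $3\le J\le n$, $M\ge2$, $\theta\in[0,1]$, and any budgets. There exist a class of at most $M$ binary predictors, $J$ bounded features, nuisance fits, and a family $\mathcal P$ of laws with the following properties. Every law satisfies Assumptions 1–4, condition (12) with $\kappa=\sqrt2$, and*

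$$r_\pi\le\bar r_\pi,\qquad r_e\le\bar r_e,\qquad r_\mu\le\bar r_\mu,\qquad a_\theta\le\bar a.$$

*Its target Bayes predictor belongs to $\mathcal F$. Every learner $\check f$ based on $3n$ records, possibly randomized and with values outside $\mathcal F$, obeys*

$$\sup_{P\in\mathcal P}\Pr\Big[\mathcal R(\check f)-\min_{\mathcal F}\mathcal R\ge c_2\Big\{\min\Big(1,\frac{\log M}n\Big)+\bar{\mathcal A}+\bar{\mathcal L}\Big\}\Big]\ge\frac18, \tag{17}$$

*where $c_2>0$ depends only on $\delta$.*

Theorem 1 with $\alpha=1/32$, Equation (16), and Markov's inequality give a matching upper bound with probability $15/16$. Thus the expression in braces is the order of the minimax $0.9$-quantile of excess risk. When $J\ge\log n$, taking $\alpha=1/n$ shows that it is also the order of the minimax expected excess risk.

## 5 Discussion and Limitations

**When correction helps.** For convex or well-specified classes with complete labels, weighting alone has nuisance cost $r_\pi^2$ (Anonymous, 2027, Proposition 4). Our bounds identify when this cost can be improved. At $\theta=0$, the minimax assignment term is $o(r_\pi^2)$ exactly when $a_0+\sqrt{J/n}=o(r_\pi)$. At $\theta=1$, with $\kappa$ fixed, it suffices that $a_1+\sqrt{J/n}\to0$.

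Double robustness here refers to a model for the policy-averaged risk $m_f$. Correct models for the two environment-specific risks need not give $a_\theta=0$. Optimality is a worst-case statement over classes and features. In particular, the features in the $J/n$ lower bound are ill-conditioned, and additional structure may permit faster rates. We have not optimized the dependence on $\delta$ and $\epsilon$, proved exponential tails for excess risk, or evaluated the learner empirically.

## AI USE STATEMENT

This manuscript, including its proofs, was written by an AI system.

## A Thinning, trimming, and balancing

In Appendices A and B, $\lesssim$ hides constants depending only on $(\delta,\epsilon)$.

**Proof of Proposition 1.** The product $P(A=a\mid C)\,\delta^a/d_\delta(C)$ is the planned probability of environment $a$. Wherever it is positive, Assumptions 1 and 2 give

$$\mathbb E(L_f\mid A=a,C)=\mathbb E\{|f(H^a)-\mathbf Y|^2\mid C\}.$$

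Averaging proves the risk formula. Next, $\mathbb E(DF\mid C)=\mathbb E(\delta^AF\mid C)/\max(1,\delta)$. Taking $F=1$ gives $s_0$, and dividing by $s_0$ gives (5). The range of $s_0$ follows because $d_\delta$ lies between $1$ and $\delta$. □

**Proof of Proposition 2.** By (6), $\frac78\Sigma_{i-1}\preceq\Sigma_i\preceq\frac32\Sigma_{i-1}$. All these matrices are therefore positive semidefinite with a common range, on which we take inverses. Since $\Sigma_n\succeq0$,

$$\sum_{i\notin\mathcal B}x_ix_i^T\preceq4WG.$$

For $z\in\mathbb R^{2n}$, put $\beta=G^+\sum_jy_jz_j$. Then $|\Lambda z|^2\le4W\beta^TG\beta\le4W|z|^2$, because least-squares fitted values are an orthogonal projection of $z$. Each retained $x_i$ lies in the range of $G$, so $x_i^TG^+G=x_i^T$. Since $\sum_jy_j\psi(C_j)^T=G$, this proves the claim about $\Lambda\phi^m$.

It remains to count the trimmed records. At step $i$, write $\Sigma=\Sigma_{i-1}$, $x=x_i\mathbf 1(x_i\in E_i)$, and $y=y_{n+i}\mathbf 1(y_{n+i}\in E_i)$. Both $x^T\Sigma^{-1}x$ and $y^T\Sigma^{-1}y$ are at most $1/(8W)$. Operator convexity of the inverse and the Sherman–Morrison formula give

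$$\begin{aligned}
\Sigma_i^{-1}&\preceq\tfrac12(\Sigma-2xx^T)^{-1}+\tfrac12(\Sigma+8Wyy^T)^{-1}\\
&\preceq\Sigma^{-1}+\Sigma^{-1}\big(\tfrac43xx^T-2Wyy^T\big)\Sigma^{-1}.
\end{aligned}$$

Given $\Sigma_0,\dots,\Sigma_{i-1}$, the vectors $x,y$ are bounded, and $s_0\ge1/W$ implies $\mathbb E\,yy^T\succeq W^{-1}\mathbb E\,xx^T$. By induction, $\mathbb E(\Sigma_i^{-1}\mid\Sigma_0)\preceq\Sigma_0^{-1}$.

Let $G_0=\Sigma_0/(4W)$. Put $q(x)=x^TG_0^+x$ on its range and $q(x)=\infty$ elsewhere. The vector $x_i$ is independent of $(\Sigma_0,\Sigma_{i-1})$, so Markov's inequality yields

$$\Pr(i\in\mathcal B\mid x_i,\Sigma_0)\le\min\{1,2q(x_i)\}\le3\operatorname{lev}(x_i).$$

Here $\operatorname{lev}(x)=x^T(G_0+xx^T)^+x=q(x)/\{1+q(x)\}$, with value one when $q(x)=\infty$. The leverages of $n+1$ vectors in $\mathbb R^J$ sum to at most $J$. For a fresh $(C,D)$, exchangeability therefore gives

$$\mathbb E\operatorname{lev}\{\psi(C)\}\le W\,\mathbb E\operatorname{lev}\{D\psi(C)\}\le\frac{WJ}{n+1}.$$

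Summing over $i$ completes the proof. □

**Accuracy of the balanced weights.** Define

$$\gamma_i^0=\frac{D_i}{s_0(C_i)},\qquad\zeta=\gamma^0-\mathbf 1,\qquad u=\gamma-\gamma^0,\qquad\widehat r^{\,2}=\frac{|\widehat\gamma-\gamma^0|^2}n,\qquad\nu=\min(\widehat r,\xi).$$

Then $\widehat r^{\,2}$ averages $n$ i.i.d. variables in $[0,W^2]$, and $\mathbb E\widehat r^{\,2}\le W^4r_\pi^2$.

Condition on the regression fold and on $(C_i)_{i\in S_\ell}$. This fixes $\Lambda$ and $\Pi$, and $\Pi$ has rank at most $2J$. The $\zeta_i$ are independent and centered, and each lies in an interval of length at most $W$. For a standard Gaussian vector $g$, Hoeffding's lemma gives

$$\mathbb E\,e^{|\Pi\zeta|^2/W^2}=\mathbb E\,e^{\sqrt2\,g^T\Pi\zeta/W}\le\mathbb E\,e^{|\Pi g|^2/4}\le2^J.$$

Thus $\Omega=\{|\Pi\zeta|\le W\sqrt n\,\xi\}$ has probability at least $1-\alpha$.

On $\Omega$, both $\gamma^0$ and $\gamma$ belong to the closed convex set $\mathcal K$, so $|\Pi u|\le2W\sqrt n\,\xi$. Projection onto $\mathcal K$ cannot increase the distance to $\gamma^0$. Since $\Lambda^T=\Lambda^T\Pi$, we obtain

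$$\max_i|u_i|\le W,\qquad|u|\le\sqrt n\,\widehat r,\qquad|\Pi u|+|\Lambda^Tu|\lesssim\sqrt n\,\nu\qquad\text{on }\Omega. \tag{18}$$

## B Uniform excess risk for the balanced learner

Fix a comparator $f_0\in\mathcal F$ and write $t_f=\|f-f_0\|$. In this appendix, a record includes its acceptance indicator.

### B.1 Gaussian comparison

Call a process $(X_f)$ *controlled* if, for some $c=c(\delta,\epsilon)$,

$$\mathbb E\sup_f\{|X_f|-c\eta t_f^2\}\le c\,\mathfrak G_n(\eta)\qquad\text{for every }\eta\ge0.$$

Sums and constant multiples of controlled processes are controlled. If $X_{f_0}=0$, it suffices to bound $X_f$ and $-X_f$ separately, because both one-sided suprema are nonnegative.

We use the Sudakov–Fernique inequality with equal means (Vitale, 2000; Chatterjee, 2005). If Gaussian vectors $X,X'$ have the same mean and $\mathbb E(X_s-X_t)^2\le\mathbb E(X'_s-X'_t)^2$ for all $s,t$, then $\mathbb E\max_tX_t\le\mathbb E\max_tX'_t$.

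We also use symmetrization. For independent processes $(V_{i,f})_f$, deterministic offsets $o_f$, and independent standard Gaussians $g_i$,

$$\mathbb E\sup_f\Big\{\sum_i(V_{i,f}-\mathbb EV_{i,f})-o_f\Big\}\le\mathbb E\sup_f\Big\{\sqrt{2\pi}\sum_ig_iV_{i,f}-o_f\Big\}. \tag{19}$$

To see this, introduce an independent copy and random signs, assign half the offset to each copy, and apply Jensen's inequality with $\mathbb E|g_i|=\sqrt{2/\pi}$. The same argument applies conditionally.

Call a family $(F_f)$ of functions of a record *regular* if $F_{f_0}=0$, $|F_f|\lesssim1$, and $n^{-1}\sum_{i\le N}g_iF_{f,i}$ is controlled.

**Lemma 1.** *(a) A family with $F_{f_0}=0$ and $|F_f-F_g|\lesssim|f(H)-g(H)|$ is regular. (b) Regularity is preserved by sums, absolute values, squares, multiplication by a fixed function of size $\lesssim1$, and conditional expectation given $C$. (c) For a regular family, $(P_\ell-P)F_f$ and $(P_N-P)F_f$ are controlled.*

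*Proof.* For (a), condition on the records and compare with a constant multiple of $n^{-1}\sum_{i\le N}\mathbf g_i^T(f-f_0)(H_i)$, treating the offset as the common mean. Splitting this sum into three blocks gives three copies of (11).

For (b), sums are immediate. Conditional expectation follows from Jensen's inequality given $(C_i,g_i)_{i\le N}$. The other operations increase increments by at most a constant factor, so Gaussian comparison applies.

Part (c) follows from (19) and another Gaussian comparison. □

### B.2 Uniform error of the risk contrasts

Define

$$\begin{aligned}
\operatorname{Err}_f&=\widehat{\mathcal J}(f)-\widehat{\mathcal J}(f_0)-\mathcal R(f)+\mathcal R(f_0),\\
Q&=\widehat r\,\widehat a_\theta+\kappa\nu\big(\xi+\sqrt{\#\mathcal B/n}\big).
\end{aligned}$$

**Proposition 3.** *There is a nonnegative controlled process $X_f^*$ such that, on $\Omega$ and for all $f\in\mathcal F$,*

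$$|\operatorname{Err}_f|\lesssim X_f^*+\min\{\widehat r^{\,2}+\widehat r\,t_f,\ Qt_f^\theta\}+\min\{\min(r_e,r_\mu)t_f,\ \kappa r_er_\mu t_f^\theta\}. \tag{20}$$

*Proof.* Suppressing the index $f$, set

$$U=\widehat T_f-\widehat T_{f_0},\qquad\Delta=m_f-m_{f_0},\qquad b=-2\,\mathbb E\{w_\delta(f-f_0)(H)^T\mathbf b\mid C\}.$$

Equations (4) and (5) give

$$\bar U:=\mathbb E(U\mid C,D=1)=\mathbb E(w_\delta U\mid C)=\Delta+b.$$

Since $|\widehat Z|\le3/\epsilon$ and $|\mathbf b|\le\sqrt2/\epsilon$, Lemma 1 shows that $U,\bar U,b,\Delta$ are regular. Also $\|U\|+\|\Delta\|\lesssim t_f$, and $|U|+|\Delta|\lesssim\kappa t_f^\theta$ by (12).

Split $\Lambda^Tu=v+v'$, where $v$ keeps the coordinates of absolute value at most one and $v'$ keeps the rest. Then $\omega=-\Lambda^T\zeta-v-v'$. Substitution in (9) gives $\operatorname{Err}_f=X_f+\operatorname{Rem}_f+\operatorname{Rem}'_f$, where

$$\begin{aligned}
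X_f&=\tfrac1n\gamma^T(U-\bar U)^\ell-\tfrac1nv^T(U-\bar U)^m+(P_\ell-P)(D\bar U/s_0)-\tfrac1n\zeta^T\Lambda U^m,\\
\operatorname{Rem}_f&=\tfrac1n\big(u^T\Delta^\ell-v^T\Delta^m-v'^{\,T}U^m\big),\\
\operatorname{Rem}'_f&=Pb+\tfrac1n\big(u^Tb^\ell-v^Tb^m\big).
\end{aligned}$$

*Sampling terms.* Condition on $(C_i,D_i)_{i\le N}$. The coordinates of $\gamma$ and $v$ are then fixed, bounded by $W$, and zero on rejected records. The first two terms of $X_f$ are therefore centered sums of independent processes. Apply (19) and remove the bounded multipliers by Gaussian comparison. Regularity of $U$ shows that both terms are controlled. The third is controlled by Lemma 1.

For the fourth, condition instead on the regression fold and $(C_i)_{i\in S_\ell}$. Its summands $\zeta_i(\Lambda U^m)_i/n$ are independent and centered. Equation (19) reduces it to $n^{-1}g^T\operatorname{diag}(\zeta)\Lambda U^m$. Since $\|\operatorname{diag}(\zeta)\Lambda\|_{\rm op}\le2W^{3/2}$, its increments given the records are dominated by those of $2W^{3/2}n^{-1}\sum_{j\in S_m}g_jU_j$. Hence $X_f$ is controlled. None of these arguments conditions on $\Omega$.

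Using Lemma 1 again, we may take

$$X_f^*=|X_f|+\big|(P_N-P)|b|\big|+\big|(P_N-P)(U^2+\Delta^2)\big|.$$

*Label remainder.* The coordinates of $u$ and $v$ are bounded, so

$$|\operatorname{Rem}'_f|\lesssim P|b|+P_N|b|\lesssim\mathbb E\{|f-f_0|\,|\mathbf b|\}+X_f^*.$$

Equation (4) gives $\|\mathbf b\|\lesssim\min(r_e,r_\mu)$ and $\mathbb E|\mathbf b|\lesssim r_er_\mu$. Cauchy–Schwarz and (12), respectively, give the two bounds in the last term of (20).

*Assignment remainder.* By (18), $|u|+|v|+|v'|\lesssim\sqrt n\,\widehat r$. Cauchy–Schwarz yields

$$|\operatorname{Rem}_f|\lesssim\widehat r\,\{P_N(U^2+\Delta^2)\}^{1/2}\lesssim\widehat r\,t_f+\widehat r^{\,2}+X_f^*.$$

For the other bound, use (13) to write $\Delta=\phi+\varphi$, with $\phi\in\mathcal V$ and $(P_N\varphi^2)^{1/2}\le\widehat a_\theta t_f^\theta$. Proposition 2 gives

$$\begin{aligned}
n\operatorname{Rem}_f&=u^T(\Delta^\ell-\Lambda\Delta^m)-v'^{\,T}(U-\Delta)^m\\
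&=u^T(\varphi^\ell-\Lambda\varphi^m)+(\Pi u)^T\mathbf 1_{\mathcal B}\phi^\ell-v'^{\,T}(U-\Delta)^m.
\end{aligned}$$

In absolute value, the first term is $\lesssim n\widehat r\,\widehat a_\theta t_f^\theta$. The second is at most

$$|\Pi u|\big(|\mathbf 1_{\mathcal B}\Delta^\ell|+|\varphi^\ell|\big)\lesssim n\big(\kappa\nu\sqrt{\#\mathcal B/n}+\widehat r\,\widehat a_\theta\big)t_f^\theta.$$

Every nonzero coordinate of $v'$ exceeds one in absolute value, so $\sum_j|v'_j|\le|\Lambda^Tu|^2\lesssim n\nu\xi$. The third term is therefore $\lesssim n\kappa\nu\xi t_f^\theta$. Together these bounds give $|\operatorname{Rem}_f|\lesssim Qt_f^\theta$. □

### B.3 Proof of Theorem 1

Put $c=1/(4W)$ and $V_{f,g}=|f-g|^2-\frac12|f-f_0|^2-\frac12|g-f_0|^2$. Compare the value of (10) at $(\widehat f_1,\widehat f_2)$ with its values at $(\widehat f_1,f_0)$ and $(f_0,\widehat f_2)$. Averaging the two inequalities gives

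$$\tfrac12\{\widehat{\mathcal J}(\widehat f_1)+\widehat{\mathcal J}(\widehat f_2)\}-\widehat{\mathcal J}(f_0)\le cP_\ell V_{\widehat f_1,\widehat f_2}+\varepsilon^{\rm opt}.$$

The parallelogram identity and $w_\delta\ge1/W$ give

$$\mathcal R(\widehat f)\le\tfrac12\{\mathcal R(\widehat f_1)+\mathcal R(\widehat f_2)\}-c\|\widehat f_1-\widehat f_2\|^2.$$

Since $PV_{f,g}=\|f-g\|^2-(t_f^2+t_g^2)/2$, it follows that

$$\begin{aligned}
\mathcal R(\widehat f)-\mathcal R(f_0)\le{}&\sup_f\big\{|\operatorname{Err}_f|-\tfrac c2t_f^2\big\}\\
&+c\sup_{f,g}\big\{(P_\ell-P)V_{f,g}-\tfrac14(t_f^2+t_g^2)\big\}+\varepsilon^{\rm opt}.
\end{aligned}\tag{21}$$

Both suprema are nonnegative, so (21) also bounds the positive part of its left side.

We have $|V_{f,g}-V_{f',g'}|\lesssim|f-f'|+|g-g'|$. Apply (19), then compare with the sum of two independent copies of the Gaussian process in (11), indexed by $f$ and $g$. For sufficiently small $\eta_0$, the second supremum in (21) has expectation $\lesssim\mathfrak G_n(\eta_0)$.

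For $x\ge0$ and $0<\lambda\le1$,

$$\sup_{t\ge0}(xt^\theta-\lambda t^2)\le x^{2/(2-\theta)}/\lambda,$$

because only $t\le(x/\lambda)^{1/(2-\theta)}$ can give a positive value. Divide the offset in the first supremum among the three terms of (20), and apply this inequality with exponents $1$ and $\theta$. On $\Omega$, for a sufficiently small $\lambda=\lambda(\delta,\epsilon)$,

$$\sup_f\big\{|\operatorname{Err}_f|-\tfrac c2t_f^2\big\}\lesssim\sup_f\{X_f^*-\lambda t_f^2\}+\min\{\widehat r^{\,2},Q^{2/(2-\theta)}\}+\mathcal L.$$

The first term on the right is nonnegative. After decreasing $\eta_0$ if necessary, its expectation is $\lesssim\mathfrak G_n(\eta_0)$.

The middle term vanishes almost surely if $\mathbb E\widehat r^{\,2}=0$, so assume otherwise. On $\{\widehat r^{\,2}\le2\mathbb E\widehat r^{\,2}\}$, we have $\widehat r\lesssim r_\pi$ and

$$Q\lesssim r_\pi\widehat a_\theta+\kappa\min(r_\pi,\xi)\big(\xi+\sqrt{\#\mathcal B/n}\big).$$

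By Proposition 2, the right side has $L_2$ norm $\lesssim r_\pi a_\theta+\kappa\xi\min(r_\pi,\xi)$. Since $2/(2-\theta)\le2$, this event contributes $\lesssim\mathcal A$. On its complement,

$$\widehat r^{\,2}\le\frac{2(\widehat r^{\,2}-\mathbb E\widehat r^{\,2})^2}{\mathbb E\widehat r^{\,2}}.$$

The right side has expectation at most $2W^2/n$, because $\operatorname{Var}(\widehat r^{\,2})\le W^2\,\mathbb E\widehat r^{\,2}/n$.

Neither $\Omega$ nor the constants depend on $f_0$. Letting $\mathcal R(f_0)$ decrease to $\inf_{\mathcal F}\mathcal R$ proves (15). Excess risk is at most two, so removing $\mathbf 1_\Omega$ costs at most $2\alpha$. □

### B.4 Complexity bounds and corollaries

**Proof of (16).** We have $|f-f_0|^2\le2$, and $e^x\le1+2x$ on $[0,1]$. For $\eta\le1$, it follows that

$$\mathbb E\exp\{\eta\,\mathbf g_1^T(f-f_0)(H_1)\}=\mathbb E\exp\{\eta^2|f-f_0|^2/2\}\le e^{\eta^2t_f^2}.$$

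Each variable $Z_f$ inside the braces in (11) therefore satisfies $\mathbb E e^{n\eta Z_f}\le1$. Summing over $f$ and applying Jensen's inequality proves the first bound.

For the second, take an orthonormal basis of the span in $L_2(P)$. The supremum is at most $|Z|^2/(4\eta)$, where $Z$ is the vector of Gaussian averages of the basis functions. We have $\mathbb E|Z|^2\le k/n$. □

**Proof of Corollary 1.** Approximate minimization gives $\mathcal R(\widetilde f)-\mathcal R(f_0)\le\sup_f|\operatorname{Err}_f|+\varepsilon^{\rm opt}$. Apply (20) with $\theta=0$ and $\kappa=\sqrt2$, and use the definition of a controlled process at $\eta=0$. Cauchy–Schwarz and Proposition 2 give $\mathbb EQ\lesssim r_\pi a_0+\xi\min(r_\pi,\xi)$. Finally, let $\mathcal R(f_0)$ decrease to the infimum. □

**Proof of Corollary 2.** Equivalence of norms on the finite-dimensional span gives (12) with $\theta=1$ and a fixed $\kappa$. Since $L_f$ is quadratic in $f$, the $m_f$ span a finite-dimensional subspace of $L_2(P)$. Choose a basis of this subspace consisting of Hölder functions. The coefficients of $m_f-m_g$ are $O(\|m_f-m_g\|)=O(\|f-g\|)$.

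Taylor approximation of the basis functions on each grid cell gives $a_1=O(J^{-s/d})$. Hence $r_\pi a_1+\xi^2=O(n^{-1/2})$ and $\mathcal A+\mathcal L=O(n^{-1})$. Apply (15) and (16). □

## C Proof of the minimax lower bound

It suffices to prove a separate lower bound for each of

$$\min\Big(1,\frac{\log M}n\Big),\quad
\min\big\{\bar r_\pi^2,(\bar r_\pi\bar a)^{2/(2-\theta)}\big\},\quad
\min\big\{\bar r_\pi^2,(\xi\min(\bar r_\pi,\xi))^{2/(2-\theta)}\big\},\quad\bar{\mathcal L}. \tag{22}$$

Their maximum is comparable to the rate in (17), and we use the construction for the largest term. That term is positive. Unused features are set to zero.

Write $\widetilde Y=2Y-1$, and represent a binary predictor by its *score* $x(H)=2\Pr_f(Y=1\mid H)-1$. Its Brier loss is $(x-\widetilde Y)^2/2$. Predictors with scores $x,x'$ are at pointwise distance $|x-x'|/\sqrt2$.

All constructions satisfy $Y\perp A\mid C$. They can therefore be realized under Assumptions 1 and 2 by drawing $H^a$ from $P(H\mid A=a,C,Y)$, independently of $A$ given $(C,Y)$. Assumptions 3 and 4 hold by construction.

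Within each family, the image has a single marginal law, shared by both policies. Excess risk is the squared $L_2$ distance to the Bayes predictor. If the possible Bayes predictors are at mutual distance $t_0$, excess risk below $t_0^2/4$ identifies the correct one.

### C.1 Sampling error

This is the usual aggregation lower bound (Tsybakov, 2003), arranged so that all nuisance errors vanish. Let $H$ be uniform on $\{-1,1\}^M$. Under law $j$, let $\mathbb E(\widetilde Y\mid H)=\tau H_j$, where $\tau^2=\min\{1,\log M/(8N)\}$.

Take $C=\widetilde Y$, $R=1$, an independent uniform $A$, and features $(1,C)$. The nuisance functions do not depend on $j$, so we supply them exactly, and $a_\theta=0$. The $M$ Bayes predictors form $\mathcal F$. Their mutual $L_2$ distances are $\tau$ and their uniform distances are $\sqrt2\tau$, so (12) holds.

Relative to the sample law $P_0$ with $\tau=0$, each sample law has chi-squared divergence

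$$\chi^2=(1+\tau^2)^N-1\le M^{1/8}-1\le M/8.$$

For disjoint decision events $B_j$, Cauchy–Schwarz bounds the average probability of a correct decision by

$$\frac1M\sum_j\Big\{P_0(B_j)+\sqrt{\chi^2P_0(B_j)}\Big\}\le\frac1M+\sqrt{\frac{\chi^2}M}\le\frac78.$$

This proves the bound for the first term of (22).

### C.2 Hidden signs

The remaining constructions use mixtures of sign perturbations, following Robins et al. (2009). Part (ii) below hides the signs inside a known linear span.

**Lemma 2.** *Let $p\in(0,1]$. There are laws $\mathsf Q_\vartheta$ of $(X,\sigma)$ and a prior on $\vartheta$ with the following properties. Under each law, $\sigma$ is a function of $X$ taking the values $1,-1,0$ with probabilities $p/2,p/2,1-p$. The mixture of $\mathsf Q_\vartheta^{\otimes N}$ is within total variation $1/4$ of a law under which the nonzero signs are independent and uniform given $(X_i,|\sigma_i|)_{i\le N}$. Either of the following can also be required:*

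*(i) The law of $X$ does not depend on $\vartheta$, and $X=0$ exactly when $\sigma=0$.*

*(ii) Provided $p\le k/(8N)$ for an integer $k\ge1$, $X$ lies in a fixed bounded subset of $\mathbb R^{k+2}$, and $\sigma$ and $\sigma^2$ are linear functions of $X$ under each law.*

*Proof.* For (i), let $X$ be uniform on $\{1,\dots,2k\}$ with probability $p$, and zero otherwise. Draw $\vartheta$ uniformly from the sign vectors of length $2k$ that sum to zero. Put $\sigma=\vartheta_X$, with $\vartheta_0=0$. As $k\to\infty$, the nonzero $X_i$ are distinct with probability tending to one. Their signs are then sampled without replacement and converge in total variation to independent uniform signs. Take $k$ large.

For (ii), let $\vartheta$ be uniform on $[-1,1]^k$. For each record, draw $\sigma$ with the stated law and an independent $Z$ uniform on $[-1,1]^k$. For $\iota\in(0,1]$, set

$$X=|\sigma|\,\big(1,\ Z,\ \vartheta^TZ+\iota\sigma\big).$$

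Writing superscripts for coordinates, $\sigma^2=X^{(1)}$ and $\sigma=(X^{(k+2)}-\vartheta^TX^{(2:k+1)})/\iota$.

By Markov's inequality, with probability at least $7/8$ at most $k$ records have nonzero signs. Their vectors $Z_i$ are then almost surely linearly independent. Given all $(\sigma_i,Z_i)$, the vector $(\vartheta^TZ_i)_{i:\sigma_i\ne0}$ therefore has a Lebesgue density. Translation is continuous in $L_1$, so shifting this vector by $(\iota\sigma_i)_i$ changes its law by $o(1)$ in total variation as $\iota\to0$.

By dominated convergence, for small $\iota$ the joint law of $(X_i,\sigma_i)_{i\le N}$ is within $1/4$ of its version with $\iota=0$. That version has the required independence. □

We will generate the other observed variables of each record from a kernel depending on $\sigma$ and a hypothesis $z\in\{-1,1\}$. The kernel at $\sigma=0$ will be free of $z$, as will the average of the kernels at $\sigma=\pm1$. By Lemma 2, the two mixtures of observed samples are then within total variation $1/2$.

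If the Bayes predictors $f_+,f_-$ depend only on $z$, every learner consequently has excess risk at least $\|f_+-f_-\|^2/4$ with probability at least $1/4$ under some law. We take $\mathcal F=\{f_+,f_-\}$.

### C.3 Assignment error

Let $0<p\le p'\le1$ and $h,\beta\in(0,1]$, and draw $(X,\sigma)$ from Lemma 2. Let $I=1$ when $\sigma\ne0$. Otherwise draw $I\in\{0,1\}$ with fresh randomness so that $P(I=1)=p'$. Given these variables, draw $(A,V)$ from

$$P(A=a,V=v\mid X,I)=\frac14\Big[1+\frac\sigma4\{h(2a-1)+z\beta v\}\Big],\qquad a\in\{0,1\},\ v\in\{-1,1\}.$$

Let $\widetilde Y$ be an independent uniform sign, and set $C=(X,\widetilde Y)$, $H=I\widetilde YV$, and $R=1$. This kernel has the properties required after Lemma 2.

The label is a known function of $C$, so we supply $e_0$ and $\mu_0$ exactly. Since $\pi_0=1/2+h\sigma/8$, the fit $\widehat\pi=1/2$ has $r_\pi\le h\sqrt p$. With $\rho=(\delta-1)/(\delta+1)$, direct calculation gives

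$$\mathbb E(w_\delta H\widetilde Y\mid C)=\frac{z\beta\sigma}{4+\rho h\sigma},\qquad
\mathbb E(w_\delta H\widetilde Y)=-\frac{zp\beta\rho h}{16-\rho^2h^2}.$$

Under both policies, $H^2$ has mean $p'$, and $(H,\widetilde Y)$ has the same law as $(-H,-\widetilde Y)$. The target Bayes score is therefore $z\tau H$, where $\tau=-p\beta\rho h/\{p'(16-\rho^2h^2)\}$.

Put $\lambda=\sqrt2|\rho|/(16-\rho^2h^2)\in[|\rho|/12,1]$. Since $L_{f_+}-L_{f_-}=-2\tau H\widetilde Y$,

$$\|f_+-f_-\|=\frac{\lambda ph\beta}{\sqrt{p'}},\qquad
\|f_+-f_-\|_\infty=\frac{\lambda ph\beta}{p'},\qquad
m_{f_+}-m_{f_-}=-\frac{2\tau z\beta\sigma}{4+\rho h\sigma}. \tag{23}$$

**Approximation term.** Let $t^2$ be the second term of (22). Use Lemma 2(i) with $p=p'=1$, $h=\bar r_\pi$, and $\beta=t/\bar r_\pi$. Both distances in (23) equal $\lambda t\le1$, so (12) holds. Since $t^{2-\theta}\le\bar r_\pi\bar a$,

$$|m_{f_+}-m_{f_-}|\le\beta\lambda t=\lambda t^2/\bar r_\pi\le\bar a(\lambda t)^\theta.$$

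Taking $\phi=0$ in (13) gives $a_\theta\le\bar a$. The resulting lower bound is $\lambda^2t^2/4$.

**Dimension term.** Use Lemma 2(ii) with $k=J-2$ and $p=k/(8N)\in[\xi^2/72,\xi^2]$, and take $\psi(C)=X$. The last function in (23) is a linear combination of $\sigma$ and $\sigma^2$, so $a_\theta=0$. Set

$$h=\min(1,\bar r_\pi/\sqrt p),\qquad\beta=1,\qquad t=\min\{\bar r_\pi,(ph)^{1/(2-\theta)}\},\qquad p'=(ph/t)^2.$$

Then $r_\pi\le\bar r_\pi$. Also $ph\le t\le\min(\bar r_\pi,\sqrt p)=h\sqrt p$, which gives $p\le p'\le1$. By (23), the $L_2$ distance is $\lambda t$, and the uniform distance is $\lambda t^2/(ph)\le(\lambda t)^\theta$. Thus (12) holds.

Finally, $ph=\sqrt p\min(\sqrt p,\bar r_\pi)\ge\xi\min(\xi,\bar r_\pi)/72$. The lower bound $\lambda^2t^2/4$ is therefore at least a constant multiple of the third term of (22).

### C.4 Label error

Let $t^2=\bar{\mathcal L}/2$, so that $t\le\min\{\bar r_e,\bar r_\mu,(\bar r_e\bar r_\mu)^{1/(2-\theta)}\}$. Increase $t$ to this minimum, and put

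$$\sqrt p=\bar r_e\bar r_\mu/t,\qquad h=t/\bar r_\mu,\qquad\beta=t/\bar r_e.$$

All three numbers lie in $(0,1]$. Draw $(X,\sigma)$ from Lemma 2(i) and set $H=X$. Independently draw a uniform sign $C$ and a uniform $A$. The features $(1,C)$ give $a_\theta=0$, and $\widehat\pi=1/2$ is exact.

Generate $R$ and $Y$ independently given $(A,C,H)$, with

$$e_0=\frac{4+hC\sigma}8,\qquad\mathbb E(\widetilde Y\mid A,C,H)=\frac{z\beta C\sigma}{4+hC\sigma}.$$

The fits $\widehat e=1/2$ and $\widehat\mu=(1/2,1/2)$ satisfy $r_e\le h\sqrt p=\bar r_e$ and $r_\mu\le\beta\sqrt p=\bar r_\mu$. Moreover,

$$P(R=1,\widetilde Y=y\mid A,C,H)=\frac{4+C\sigma(h+yz\beta)}{16},$$

so the observed kernel has the properties required after Lemma 2.

The intervention leaves the law of $(H,Y)$ unchanged. Averaging over $C$ gives the Bayes score $-z\beta h\,\mathbf 1(H\ne0)/(16-h^2)$. With $\lambda=\sqrt2/(16-h^2)\in[1/12,1]$,

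$$\|f_+-f_-\|=\lambda h\beta\sqrt p=\lambda t,\qquad
\|f_+-f_-\|_\infty=\frac{\lambda t^2}{\bar r_e\bar r_\mu}\le(\lambda t)^\theta.$$

Thus (12) holds, and the lower bound is $\lambda^2t^2/4\ge\lambda^2\bar{\mathcal L}/8$. This covers the last term of (22) and proves Theorem 2. □
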